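\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Sa}{\Sigma_{c,A}}
\newcommand{\So}{\Sigma_{o,A}}
\newcommand{\Ld}{L_{dmg}}

\title{A Short Proof of the Existence Criterion for\\ Successful Normal Actuator Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Thuijsman, Zhu, Ware, Su and Reniers characterized when an actuator attacker that eavesdrops control commands can damage a supervised discrete-event system with no risk of being detected first. We give a short, self-contained proof of their theorem. As in their work, the attacker is normal (it observes every event it can attack) and observes only events that the supervisor observes. Their further hypothesis that the supervisor is normal is not needed. The proof rests on an explicit formula for the strings that an arbitrary attacker adds to the closed-loop behavior. The existence criterion and the supremal successful attacker are both read off this formula. When the supervisor and the damaging strings are given by finite automata, a subset construction realizes that attacker as a Moore automaton.
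\end{abstract}

\section{Introduction}

An adversary with access to the actuators of a cyber-physical system can overrule the commands of its supervisor. A designer therefore wants to know whether this access suffices to cause damage before an alarm is raised. For discrete-event systems, Carvalho et al.~\cite{CWKL} studied attacks that enable events the supervisor has disabled. Lin et al.~\cite{LTZWSR} considered an attacker that may also disable events, has its own partial observation, eavesdrops the commands, and must stay covert until damage is done. Their main theorem concerns normal supervisors and normal attackers. It says that a successful attacker exists iff a successful one that never disables anything exists, iff there is a so-called attack pair. They go on to construct a supremal successful attacker.

The original proof of this theorem is the only one we know of. Zhu, Lin and Su~\cite{ZLS} quote the result and apply it to supervisor obfuscation. The closest later work is by Lin, Zhu and Su~\cite{LZS}, who reduce attacker synthesis to supervisor synthesis under partial observation. Their method needs neither normality assumption, and so applies more widely than ours. To obtain the attack-pair criterion from it, however, one must build a transformed plant and then still solve the resulting synthesis problem. The contributions of this paper are the following.
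\begin{enumerate}
\item We compute, directly from the definitions, the strings that any normal attacker adds to the closed-loop behavior. They form an explicit union of blocks, drawn from a family that does not depend on the attacker. The theorem of~\cite{LTZWSR} then amounts to the remark that a non-empty union has a non-empty member. No result of supervisory control theory is used, and the supervisor need not be normal.
\item We deduce from the same formula the description of the supremal successful attacker and, for finite-state data, the correctness of its realization by a Moore automaton.
\end{enumerate}
The model, the criterion, the supremal attacker and its automaton are due to~\cite{LTZWSR}. What we add is the argument and the weaker hypothesis that it permits.

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:setup} recalls the model. All proofs are in Section~\ref{sec:main}. Section~\ref{sec:disc} compares them with the earlier ones.

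\section{Preliminaries}
\label{sec:prel}

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function, and $L(G)$ is the set of strings it can execute. The notation $\delta(q,\sigma)!$ means that $\delta(q,\sigma)$ is defined, and $\|$ is the synchronous product. The sets $\Sigma_c,\Sigma_o\subseteq\Sigma$ consist of the events that the supervisor controls and observes, respectively. The projection $P_o$ erases the events outside $\Sigma_o$.

A \emph{command} is a subset of $\Sigma$ containing $\Sigma-\Sigma_c$. A \emph{supervisor} $V$ assigns a command to each string in $P_o(L(G))$. The closed-loop behavior $K=L(V/G)$ is defined by $\epsilon\in K$ and
\begin{equation}\label{eq:K}
s\sigma\in K\iff s\in K,\ \ s\sigma\in L(G)\ \text{ and }\ \sigma\in V(P_o(s)).
\end{equation}
The supervisor is called \emph{normal} if $\Sigma_c\subseteq\Sigma_o$. We do not assume this.

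\section{System Setup}
\label{sec:setup}

The model is that of~\cite{LTZWSR}, in lighter notation.

\subsection{Basic Ideas}

After each event it observes, the supervisor sends a command. The attacker reads the command and decides afresh which events of a set $\Sa\subseteq\Sigma_c$ of \emph{attackable} events are enabled. It also sees the plant events in a set $\So\subseteq\Sigma_o$. The supervisor raises an alarm and stops the plant as soon as its own observation leaves $P_o(K)$.

\subsection{Formal Setup}

\subsubsection{Actuator Attacker}

Let $P_{o,A}$ erase the events outside $\So$. If $P_o(s)=\sigma_1\cdots\sigma_n\in P_o(K)$, the attacker's \emph{observation} of $s$ is
\[
\varphi(s)=\bigl(P_{o,A}(\sigma_1),V(\sigma_1)\bigr)\cdots\bigl(P_{o,A}(\sigma_n),V(\sigma_1\cdots\sigma_n)\bigr).
\]
This is $\hat P^V_{o,A}(P_o(s))$ in~\cite{LTZWSR}. Each pair is one letter, even if its first component is $\epsilon$. The set $U=\varphi(K)$ of all observations is prefix-closed. For $u\in U$, let $c(u)$ be the command in the last letter of $u$, with $c(\epsilon)=V(\epsilon)$. Thus
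\[
c(\varphi(s))=V(P_o(s)).
\]
An \emph{attacker} is a map $A:U\to 2^{\Sa}$, where $A(u)$ is the set of attackable events it enables after observing $u$. It is \emph{enabling} if $A(u)\supseteq c(u)\cap\Sa$ for all $u\in U$.

\subsubsection{Attacked Closed-loop System and Attack Goal}

The attacked behavior $K_A$, written $L(V_A/G)$ in~\cite{LTZWSR}, is defined by $\epsilon\in K_A$ and
\begin{equation}\label{eq:KA}
s\sigma\in K_A\iff
\begin{cases}
s\in K_A,\ \ P_o(s)\in P_o(K),\ \ s\sigma\in L(G),\ \text{ and}\\
\sigma\in\bigl(V(P_o(s))-\Sa\bigr)\cup A(\varphi(s)).
\end{cases}
\end{equation}
Comparison with~\eqref{eq:K} shows that $K\subseteq K_A$ if $A$ is enabling. Fix a set $\Ld\subseteq L(G)-K$ of \emph{damaging} strings. The attacker $A$ is \emph{successful} if
\begin{itemize}
\item[(S1)] $K_A\cap\Ld\neq\varnothing$, and
\item[(S2)] $K_A-P_o^{-1}P_o(K)\subseteq\Ld\Sigma^*$.
\end{itemize}
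In words, damage is possible, and no alarm is raised unless damage has occurred.

\section{Attack Synthesis for Normal Attackers}
\label{sec:main}

All results of this section are under the following assumption, which is also made in~\cite{LTZWSR}.

\begin{assumption}\label{as:normal}
The attacker is \emph{normal}, that is, $\Sa\subseteq\So$. Hence $\Sa\subseteq\So\subseteq\Sigma_o$.
\end{assumption}

An observation then records every occasion on which the run needed the attacker's consent, together with what the attacker knew at the time. We can therefore test an attacker against an observation without knowing the run behind it.

\begin{definition}
An attacker $A$ \emph{admits} $u\in U$ if $\sigma\in A(v)$ for every prefix of $u$ of the form $v\,(\sigma,\gamma)$ with $\sigma\in\Sa$.
\end{definition}

\begin{lemma}\label{lem:admit}
A string $s\in K$ belongs to $K_A$ iff $A$ admits $\varphi(s)$.
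\end{lemma}

\begin{proof}
Every prefix $t\sigma$ of $s$ satisfies $P_o(t)\in P_o(K)$, $t\sigma\in L(G)$ and $\sigma\in V(P_o(t))$. So, by~\eqref{eq:KA}, $s\in K_A$ iff $\sigma\in A(\varphi(t))$ for every prefix $t\sigma$ of $s$ with $\sigma\in\Sa$. By Assumption~\ref{as:normal}, these prefixes correspond exactly to the prefixes $v\,(\sigma,\gamma)$ of $\varphi(s)$ with $\sigma\in\Sa$, via $v=\varphi(t)$.
\end{proof}

Next we group the strings by which an attack can leave $K$.

\begin{definition}
For $u\in U$ and $\sigma\in\Sa-c(u)$, the set
\[
E(u,\sigma)=\{s\sigma\in L(G)\mid s\in K,\ \varphi(s)=u\}
\]
is called a \emph{block}. A block is \emph{damaging} if it is a non-empty subset of $\Ld$.
\end{definition}

\begin{lemma}\label{lem:blocks}
For every attacker $A$,
\begin{equation}\label{eq:main}
K_A-K=\bigcup\,\{E(u,\sigma)\mid A\text{ admits }u,\ \ \sigma\in A(u)-c(u)\}.
\end{equation}
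Moreover, $A$ is successful iff this set is a non-empty subset of $\Ld$.
\end{lemma}

\begin{proof}
Call $s\sigma\in K_A-K$ an \emph{exit} if $s\in K$. Let $s\in K$ and $u=\varphi(s)$. By~\eqref{eq:K} and~\eqref{eq:KA}, $s\sigma$ is an exit iff $s\in K_A$, $s\sigma\in L(G)$ and $\sigma\in A(u)-c(u)$. By Lemma~\ref{lem:admit}, the right side of~\eqref{eq:main} is therefore the set of exits.

Every exit $s\sigma$ raises the alarm, that is, $P_o(s\sigma)\notin P_o(K)$. Otherwise, as $\sigma\in\Sigma_o$, there would be $t\sigma\in K$ with $P_o(t)=P_o(s)$, and then $\sigma\in V(P_o(s))=c(u)$. So no exit has a proper extension in $K_A$. But every string in $K_A-K$ begins with an exit, namely its shortest prefix outside $K$. It is thus an exit itself, which proves~\eqref{eq:main}.

Since exits raise the alarm and strings in $K$ do not, the left side of (S2) is $K_A-K$. The strict prefixes of an exit lie in $K$, which is disjoint from $\Ld$. Hence (S2) says that $K_A-K\subseteq\Ld$. Given this, (S1) says that $K_A-K\neq\varnothing$.
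\end{proof}

The next statement is Theorem~1 of~\cite{LTZWSR}, without the normality of the supervisor.

\begin{theorem}\label{thm:main}
Let $V$ be any supervisor on $G$, and let $\Sa\subseteq\So\subseteq\Sigma_o$. The following are equivalent.
\begin{enumerate}
\item Some attacker is successful.
\item Some enabling attacker is successful.
\item There is an \emph{attack pair}, that is, a pair $(s,\sigma)\in K\times\Sa$ such that
\begin{enumerate}
\item $s\sigma\in\Ld$, and
\item $s'\sigma\in\Ld$ whenever $s'\in K$, $\varphi(s')=\varphi(s)$ and $s'\sigma\in L(G)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (a) forces $\sigma\notin c(\varphi(s))$, because $\Ld\subseteq L(G)-K$. So (a) and (b) together say that $E(\varphi(s),\sigma)$ is a block with $s\sigma\in E(\varphi(s),\sigma)\subseteq\Ld$. Statement 3 thus says that a damaging block exists.

The implication $2\Rightarrow1$ is trivial.

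$1\Rightarrow3$. If $A$ is successful, the union~\eqref{eq:main} is a non-empty subset of $\Ld$. Hence so is one of its blocks.

$3\Rightarrow2$. For $u\in U$, put
\[
I(u)=\{\sigma\in\Sa-c(u)\mid E(u,\sigma)\text{ is damaging}\},\qquad
A^{sup}(u)=(c(u)\cap\Sa)\cup I(u).
\]
The attacker $A^{sup}$ is enabling, so $K\subseteq K_{A^{sup}}$, and it admits every $u\in U$ by Lemma~\ref{lem:admit}. For this attacker, \eqref{eq:main} is therefore the union of all damaging blocks. There is at least one, so $A^{sup}$ is successful by Lemma~\ref{lem:blocks}.
\end{proof}

\begin{remark}
Assumption~\ref{as:normal} cannot be omitted. Take $\Sigma=\Sigma_c=\Sigma_o=\{a,b,d\}$, $L(G)=\{\epsilon,a,b,ad,bd\}$ and $\Ld=\{ad\}$, and let $V$ always issue $\{a,b\}$. Let $\Sa=\{b,d\}$ and $\So=\{d\}$. Then $\varphi(a)=\varphi(b)$, so the only non-empty block is $\{ad,bd\}$ and there is no attack pair. Yet the attacker with $A(\epsilon)=\varnothing$ and $A(\varphi(a))=\{d\}$ has $K_A=\{\epsilon,a,ad\}$ and is successful. That disabling events can be essential was already pointed out in~\cite{LTZWSR,LZS}.
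\end{remark}

\subsection{Characterization of the Supremal Successful Attacker}

The damaging blocks are the sets $En(s,\sigma)$ that~\cite{LTZWSR} associates with attack pairs, and $I$ and $A^{sup}$ agree with the maps so named there. The results of Section~4.1 of that paper now need no further construction.

\begin{proposition}\label{prop:sup}
Suppose that Assumption~\ref{as:normal} holds and that an attack pair exists.
\begin{enumerate}
\item An enabling attacker $A$ is successful iff $K_A$ is the union of $K$ and a non-empty family of damaging blocks.
\item $K_{A^{sup}}$ is the union of $K$ and all damaging blocks. It contains $K_A$ for every successful attacker $A$, enabling or not.
\end{enumerate}
\end{proposition}

\begin{proof}
Discard the empty blocks in~\eqref{eq:main}. Lemma~\ref{lem:blocks} then says that an attacker $A$ is successful iff $K_A-K$ is the union of a non-empty family of damaging blocks. This gives 1, since $K\subseteq K_A$ for enabling $A$. It also gives 2, since we have seen that for $A^{sup}$ the family consists of all damaging blocks.
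\end{proof}

\subsection{Synthesis of the Supremal Successful Attacker}

So far neither $V$ nor $\Ld$ had to be finite-state. Suppose now, as in~\cite{LTZWSR}, that $\Ld$ is recognized by a complete deterministic finite automaton $H=(Z,\Sigma,\eta,z_0,Z_m)$, and that $V$ is realized by a deterministic finite automaton $S=(X,\Sigma,\zeta,x_0)$. Writing $c_x=\{\sigma\mid\zeta(x,\sigma)!\}$, we need from the realization only that $K=L(G\|S)$ and that $V(P_o(s))=c_{\zeta(x_0,s)}$ for all $s\in K$.

Build a Moore automaton $M$ as follows.
\begin{enumerate}
\item In $G\|S\|H$, relabel each $\sigma$-transition entering a state $(q,x,z)$ by the letter $(P_{o,A}(\sigma),c_x)$ if $\sigma\in\Sigma_o$, and by the empty string otherwise.
\item Apply the subset construction~\cite{HU}, keeping the reachable non-empty subsets. The state reached on a word $u$ is then the set of endpoints of the paths labeled $u$ from the initial state.
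\item Let a state $y$ output the set of those $\sigma\in\Sa$ for which
\[
Z(y,\sigma)=\{\eta(z,\sigma)\mid (q,x,z)\in y,\ \delta(q,\sigma)!,\ \sigma\notin c_x\}
\]
is a non-empty subset of $Z_m$.
\end{enumerate}

\begin{theorem}\label{thm:moore}
Suppose that Assumption~\ref{as:normal} holds and that $S$ and $H$ are as above. Then $M$ reads exactly the words $u\in U$, and its output after $u$ is $I(u)$. In particular, a successful attacker exists iff some state of $M$ has non-empty output. In that case, adding the output of $M$ to the intercepted command implements $A^{sup}$.
\end{theorem}

\begin{proof}
The paths of $G\|S\|H$ from its initial state correspond to the strings $s\in K$, and the path of $s$ is relabeled $\varphi(s)$. So $M$ reads exactly $U$, and its state $y$ after $u$ consists of the triples reached by the strings $s\in K$ with $\varphi(s)=u$. All these triples have $c_x=c(u)$. Hence $Z(y,\sigma)$ is empty if $\sigma\in c(u)$, and equals $\{\eta(z_0,w)\mid w\in E(u,\sigma)\}$ otherwise. The latter set is a non-empty subset of $Z_m$ iff $E(u,\sigma)$ is damaging. The output is therefore $I(u)$, and the remaining claims follow from Theorem~\ref{thm:main} and the definition of $A^{sup}$.
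\end{proof}

\section{Discussions and Conclusions}
\label{sec:disc}

The argument above is simpler than that of~\cite{LTZWSR} in three respects.

First, the hardest step there is to show that if two strings of $K$ give the same observation and one of them lies in $K_A$, then so does the other. This is proved by contradiction. One locates the first blocked event of one string, takes the longest prefix of the other with a matching observation, and excludes three possibilities for the next event. Lemma~\ref{lem:admit} instead expresses membership in $K_A$ as a test on the observation, so two strings never have to be aligned. The principle behind it is classical: control that acts only on observed events yields a language that is normal in the sense of Lin and Wonham~\cite{LW}; see also~\cite{CL}.

Secondly, the order of deduction is reversed. In~\cite{LTZWSR} the existence theorem is proved first, using an attacker built from a single attack pair. Two more propositions and two more lemmas then establish the decomposition into blocks, for successful enabling attackers, and the properties of $A^{sup}$. Here formula~\eqref{eq:main} comes first and holds for all attackers. Necessity, sufficiency and supremality are three readings of it, and only one attacker is ever constructed. Since $I(u)$ is defined by a test on a block, the correctness of the automaton reduces to taking the image of that block in $H$.

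Thirdly, the original proof invokes the identity $L(G)\cap P_o^{-1}P_o(K)=K$ for normal supervisors. All that is needed is that an observable event raises the alarm when it occurs against the current command. This is why the hypothesis $\Sigma_c\subseteq\Sigma_o$ disappears. The relevance of the weaker condition $\Sa\subseteq\Sigma_o$ to the supervisor's monitor was noticed in~\cite[Theorem~3]{LZS}, where it makes the reduction to supervisor synthesis run in polynomial time.

Attackers that are not normal fall outside the criterion, as the remark after Theorem~\ref{thm:main} shows. For them, and for attack goals stronger than the possibility of damage, we refer to~\cite{LZS}.

\end{document}
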